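# Partitioning Orders by Counting Edges: A Short Proof of the 4-Approximation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A store that fills online orders must divide them among its pickers without splitting any order. Gollapudi, Kumar, Panigrahi, and Panigrahy modeled this task as the balanced traveling $k$-salesperson problem. The items are points of a metric space, and they must be covered by at most $k$ tours of at least $\ell$ items each, with every order kept on one tour. They proved that the minimum total length can be approximated within a factor of 4 in polynomial time. We give a short, self-contained proof of this theorem that uses no linear programs, dual variables, or degree arguments. A four-step recursion takes care of the orders, and one greedy pass takes care of $k$ and $\ell$. Both are analyzed by counting edges.

## KEYWORDS

Order partitioning; Vehicle routing; Steiner forest; Approximation algorithms

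## 1 INTRODUCTION

Before an online order can be delivered, someone has to walk through a store and collect its items. When several pickers share a batch of orders, three requirements arise. Each order should stay with one picker, at most $k$ pickers may be used, and every picker who is used should collect at least $\ell$ items. Minimizing the total distance walked under these requirements is the *balanced traveling $k$-salesperson* ($k$-BTSP) problem of Gollapudi et al. [6]. Their main theorem is a 4-approximation for it, with distances given by a metric.

Their algorithm builds two forests, each no longer than the optimal tours, and doubles the union. The first forest handles the orders together with the bound $\ell$, and comes from a two-phase primal-dual algorithm. Its analysis uses a degree count in time-indexed contracted graphs, a structural lemma on "special edges" that reconciles the two kinds of constraint, and two pairs of linear programs. The second forest handles $k$, and is analyzed by an exchange argument.

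**Our work.** We keep the plan of doubling two forests, but group the constraints differently. One forest handles only the orders, and the other handles both $k$ and $\ell$.

The regrouping is what simplifies the proof. When $\ell$ is present, a cluster of completed orders must be kept available, since a small cluster may need to join it. Without $\ell$, such a cluster can be deleted from the metric. Every remaining point then has to be joined to some other point, and the analysis reduces to one comparison: a forest on $p$ points has fewer than $p$ edges, while tours that leave all $p$ points take at least $p$ steps. The bound $\ell$ adds little to the other forest. At every threshold, greedy deletion keeps no more long edges than the optimal tours use.

The result is a proof of Theorem 4.1 of [6], for all $k$ and $\ell$, from two short lemmas. Our algorithm uses $O(n^4)$ operations on $n$ items. We do not attempt to match the near-linear implementation discussed in [6].

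## 2 RELATED WORK

Connecting given sets of points at minimum cost is the Steiner forest problem. The moat-growing algorithms of Agrawal, Klein, and Ravi [1] and Goemans and Williamson [5] approximate it within a factor of 2. The guarantee in our Lemma 5.1 also follows from their analyses, so our contribution there is the recursion and its direct proof.

The recursion has several antecedents. Subtracting a simple weight function and recursing is the local ratio method. Bar-Yehuda [2] applied it to Steiner forest, using minimal solutions and a degree count. The gluttonous algorithm analyzed by Gupta and Kumar [7] merges the two closest unsatisfied terminals and recomputes the metric. We do the same, but first subtract their distance $\delta$ from all edges, which plays the role of growing moats by $\delta/2$. The observation that $p$ unsatisfied clusters are joined by at most $p-1$ paths appears in Lenzen and Patt-Shamir's analysis of moat growing [12]. Deleting the satisfied points turns these paths into single edges, so we have no moats to track.

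Forests whose trees each have at least $\ell$ vertices were studied by Imielińska, Kalantari, and Khachiyan [8], and in greater generality by Goemans and Williamson [4]. Laszlo and Mukherjee [10, 11] gave a 2-approximation by edge deletion, in the spirit of Kruskal's reverse-delete algorithm [9]. Our second subroutine is this deletion rule with the bound $k$ added. We use the standard technique of counting edges above a threshold to compare it directly with tours.

Finally, dropping both $k$ and $\ell$ gives the metric Steiner multicycle problem; see Fernandes, Lintzmayer, and Moura [3]. No result cited in this section is used in our proofs.

## 3 PRELIMINARIES

A *metric* is a symmetric nonnegative function $d$ that satisfies $d(x,x)=0$ and the triangle inequality. Distinct points may be at distance zero, as copies of the same item are. An *edge* is a pair of distinct points. We identify a graph on a given point set with its set of edges, and isolated points count as components.

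A *tour* is a closed walk $x_1,\dots,x_p,x_1$, possibly with repeated points. Its *steps* are its $p$ ordered pairs of consecutive points. Thus a tour on one point has length zero, and a tour on two points uses their edge twice. We write $d(F)$ for the total length of an edge set $F$, and $d(W)$ for the total length of all steps in a family $W$ of tours. By the triangle inequality, skipping a point never lengthens a tour.

An instance of $k$-BTSP consists of a set $V$ of $n$ items, a rational metric $d$ on $V$, a partition of $V$ into *color classes* (the orders), and integers $k\ge 1$ and $1\le \ell\le n$. The condition $\ell\le n$ just says that a solution exists. A solution is a family of at most $k$ tours that together visit each item exactly once, such that every tour has at least $\ell$ items and every color class lies on a single tour. We fix a solution $W^*$ of minimum total length and let $\mathrm{OPT}=d(W^*)$.

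## 4 ALGORITHMS

We describe the two subroutines and then combine them.

**Connecting the orders.** The first subroutine receives a metric $d$ on a finite set $X$ and a family $\mathcal D$ of subsets of $X$, called *demands*. Demands may overlap. An edge set *connects* $\mathcal D$ if every demand lies within one of its components.

> **Algorithm 1.** $\mathrm{Connect}(X,d,\mathcal D)$
>
> 1. Discard the demands with fewer than two points, and let $U$ be the union of the others. If $U$ is empty, return $\emptyset$.
> 2. Let $u,v$ be a closest pair of distinct points of $U$, and let $\delta=d(u,v)$. Give each edge $xy$ on $U$ the *reduced length* $d(x,y)-\delta\ge 0$. Let $d'$ be the shortest-path metric on $U$ for the reduced lengths.
> 3. Replace $v$ by $u$ in every demand to obtain $\mathcal D'$. Let $F'=\mathrm{Connect}(U\setminus\{v\},d',\mathcal D')$.
> 4. Replace each edge of $F'$ by a path in $U$ of minimum reduced length between its ends, and add the edge $uv$. Return a forest $F$ that is a subgraph of the resulting graph and has the same components.

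**Balancing the pickers.** Call a graph on $V$ *balanced* if it has at most $k$ components and each of them has at least $\ell$ vertices. The complete graph is balanced, and adding edges to a balanced graph keeps it balanced.

> **Algorithm 2.** $\mathrm{Prune}(V,d,k,\ell)$
>
> Start with the complete graph on $V$. Scan its edges from longest to shortest, breaking ties arbitrarily, and delete an edge whenever the graph remains balanced without it. Return the edges that are left.

**The overall algorithm.** Let $B$ be the output of Connect on $(V,d)$ with the color classes as demands, and let $A$ be the output of Prune. In each component of $A\cup B$, double a spanning tree, follow an Euler tour, and skip repeated vertices. Output the resulting tours.

In Section 5 we prove the following.

**Theorem 4.1** (Gollapudi et al. [6]). *For metric distances and all $k\ge1$ and $1\le\ell\le n$, a $k$-BTSP solution of total length at most $4\cdot\mathrm{OPT}$ can be found in polynomial time.*

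**Computational complexity.** Connect has at most $n$ levels of recursion, each dominated by an $O(n^3)$ all-pairs shortest path computation. Prune makes $O(n^2)$ tests, each taking $O(n^2)$ time. The total is $O(n^4)$ operations. If the input is scaled to integers, then $d'$ is integral and $0\le d'\le d$ at every level, so all numbers have polynomial size.

## 5 THEORETICAL ANALYSIS

We show that each of $B$ and $A$ has length at most $\mathrm{OPT}$. Say that a family of tours *serves* $\mathcal D$ if every demand with at least two points is visited in full by one of the tours.

**Lemma 5.1.** *The output $F$ of $\mathrm{Connect}(X,d,\mathcal D)$ connects $\mathcal D$. Moreover, $d(F)\le d(W)$ for every family $W$ of tours in $X$ that serves $\mathcal D$.*

*Proof.* We use induction on $|X|$. Both claims are trivial if $U$ is empty, so assume it is not. By induction, $F'$ connects $\mathcal D'$. Step 4 preserves these connections and joins $v$ to $u$, so $F$ connects $\mathcal D$.

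The paths in Step 4 have total reduced length $d'(F')$, and the edge $uv$ has reduced length zero. Hence $F$ has reduced length at most $d'(F')$. As a forest on $U$, it has fewer than $|U|$ edges, so
$$d(F)\le d'(F')+\delta|U|. \tag{1}$$

Now let $W$ serve $\mathcal D$. By skipping points, we may assume that $W$ visits only points of $U$. Every $x\in U$ shares a demand, and therefore a tour, with another point. Thus some step goes from $x$ to a different point. So $W$ has at least $|U|$ steps between distinct points, and each such step is shorter under $d'$ than under $d$ by at least $\delta$. This gives
$$d'(W)\le d(W)-\delta|U|. \tag{2}$$

Since $d'(u,v)=0$, replacing $v$ by $u$ throughout $W$ does not change its $d'$-length. The new tours lie in $U\setminus\{v\}$ and serve $\mathcal D'$, so $d'(F')\le d'(W)$ by induction. Together with (1) and (2), this yields $d(F)\le d(W)$. ∎

Next, we turn to the second subroutine.

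**Lemma 5.2.** *The output $A$ of Prune is balanced, and $d(A)\le\mathrm{OPT}$.*

*Proof.* The graph stays balanced throughout the scan. To bound its length, fix $r\ge0$, and call an edge or step *long* if its length exceeds $r$ and *short* otherwise. It suffices to show that $A$ has no more long edges than $W^*$ has long steps. Indeed, integrating these two counts over $r\in[0,\infty)$ gives $d(A)$ and $d(W^*)$, respectively.

Consider the graph on $V$ formed by all short edges, and call its components *blocks*. Let there be $m$ blocks, of which $s$ have fewer than $\ell$ vertices. Every step between different blocks is long. The tours of $W^*$ join the $m$ blocks into at most $k$ components, which takes at least $m-k$ long steps. Also, each of the $s$ small blocks is too small to contain a whole tour, so some step starts in it and ends outside it. Hence $W^*$ has at least $\max\{m-k,\,s\}$ long steps.

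Let $H$ consist of all short edges and the long edges of $A$. This is the graph held by Prune once the long edges have been scanned, so it is balanced and has $c\le k$ components. Removing any long edge leaves $H$ unbalanced, because that edge could not be deleted from a supergraph of $H$ when it was scanned. In particular, every long edge of $H$ is a bridge. The long edges therefore form a forest on the blocks, and there are exactly $m-c$ of them.

If $c=k$, this number is $m-k$. If $c<k$, then no component of $H$ contains two blocks that each have at least $\ell$ vertices. Otherwise, we could remove a long edge on a path between them, and the graph would remain balanced. So $c\ge m-s$, that is, $m-c\le s$. In both cases, $A$ has at most $\max\{m-k,\,s\}$ long edges. ∎

*Proof of Theorem 4.1.* The tours $W^*$ serve the color classes, so by Lemma 5.1, $B$ connects the color classes and $d(B)\le \mathrm{OPT}$. By Lemma 5.2, $A$ is balanced and $d(A)\le\mathrm{OPT}$. Hence $A\cup B$ is balanced and connects the color classes, so one tour per component is a feasible solution. Its total length is at most
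$$2\,d(A)+2\,d(B)\le 4\cdot\mathrm{OPT}.$$
The running time was bounded in Section 4. ∎

## 6 CONCLUSIONS

We proved the 4-approximation for metric $k$-BTSP by separating the orders from the two numerical constraints, after which each part needs only a count of edges. Lemma 5.1 may also be useful on its own. Applied to the tours obtained by doubling an optimal Steiner forest, it gives a short proof of the classical factor 2 for that problem. Our arguments concern only the sum of the tour lengths, and give no guarantee for the objective of minimizing the longest tour, which [6] treats heuristically.
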